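\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\HN}{\mathbb H^N}

\begin{document}
\title{Dividend rules that guarantee pairwise stability in Network games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Myerson value, the position value and their weighted versions all satisfy Efficiency, Additivity and the Superfluous Link Property. We call such allocation rules dividend rules, and ask which of them admit a pairwise stable network in every component additive Network game on a fixed player set. For three or more players and positive dividend shares we give the complete answer. The rule must be a weighted Myerson value, except that on a family of link-disjoint bipartite networks the weights of one side may be rescaled. We also solve the corresponding problem for stability with transfers. For four or more players, and without assuming positive shares, we show that the Myerson value is the only anonymous dividend rule that guarantees a pairwise stable network, even if the guarantee is required only for games in which every link strictly increases the worth. Finally, with four or more players, every weighted position value with positive weights fails to admit a pairwise stable network in some game of this kind.
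\end{abstract}

\section{Introduction}
Trade agreements, research collaborations and alliances exist only as long as the parties want them. A rule that divides the worth of a network therefore also decides which links the players are willing to keep. A basic requirement on such a rule is that some network can survive under it. The usual test is \emph{pairwise stability}, due to Jackson and Wolinsky \cite{JW}: nobody gains by cutting a link, and no two players agree to add one.

Two families of rules dominate the literature. The Myerson value \cite{Myerson,JW} applies the Shapley value to the players, and has weighted versions \cite{Haeringer,SN}. The position value \cite{Meessen,BOT,NS} applies the Shapley value to the links and splits the payoff of each link equally between its two players. Kakoty, Borkotokey, Kumar and Bora \cite{KBKB} replace the equal split by a split in proportion to exogenous weights. They characterize this \emph{weighted position value} by Efficiency, Additivity, the Superfluous Link Property and Weighted Link Anonymity. The first three axioms say that each Harsanyi dividend is divided separately among the players who create it, and we call a rule satisfying them a \emph{dividend rule}. The fourth axiom prescribes the shares. Throughout their analysis the network is given. We keep the first three axioms and ask which shares are possible if the players choose their links and a stable network must always exist.

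Jackson \cite{Jackson} proves that a pairwise stable network always exists under the Myerson value, and also under the component-wise egalitarian rule, which is not a dividend rule. Other sufficient conditions are given in \cite{JWatts,CG,Hellmann}, and in \cite{BM} for links of variable intensity. The converse results for networks that we know of start from a potential function. Qin \cite{Qin} and Slikker et al.\ \cite{SDNT} show that requiring the link formation game of a communication situation to have an exact or a weighted potential leads to the Myerson value or its weighted versions. Chakrabarti and Gilles \cite{CG} and Nakada \cite{Nakada} describe the payoffs that admit a network potential. In other models the mere existence of an equilibrium is known to be restrictive. In cost sharing games it forces generalized weighted Shapley values \cite{CRV,GMW}, and in coalition formation with rich preference domains it forces pairwise aligned preferences \cite{Pycia}. From \cite{CRV,GMW} we borrow the strategy of extracting restrictions on a rule from small games without an equilibrium. Their theorems do not apply here, since we cannot choose the players' strategy sets and a link needs the consent of two players. The answer is also different: some of the rules we find have neither a network potential nor aligned preferences.

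We obtain three main results, for component additive games on a fixed set of $n$ players.
\begin{enumerate}[(1)]
\item For $n\ge3$, a dividend rule with positive shares guarantees a pairwise stable network if and only if it is a \emph{tilted Myerson value} (Theorem \ref{thm:main}). Such a rule divides all dividends, with at most $\binom n2$ exceptions of an explicit form, in proportion to a single vector of weights. These weights are derived from stability and do not appear in the axioms.
\item For $n\ge4$, the Myerson value is the only anonymous dividend rule that guarantees a pairwise stable network in strictly monotonic games (Theorem \ref{thm:myerson}). This is a converse of Jackson's theorem, and it needs no assumption on the signs of the shares.
\item For $n\ge3$, no weighted position value with positive weights guarantees a pairwise stable network. For $n\ge4$, neither a restriction to strictly monotonic games nor the introduction of transfers restores the guarantee (Theorem \ref{thm:position}).
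\end{enumerate}
The following example shows what goes wrong for the classical position value.

\begin{example}
Four researchers can collaborate in pairs. The links $12$ and $14$ are worth $2$ each, and each link of $g=\{13,23,24,34\}$ is worth $26$. A bonus of $24$ is earned if researcher $2$ is linked to both $1$ and $3$ while these two are not linked. Another bonus of $24$ is earned if researcher $1$ is linked to both $2$ and $4$ while these two are not linked. Every additional link strictly increases the total worth.

Under the position value, adding a link of $g$ to any network that lacks it gives each of its players at least $13-8=5$. A stable network must therefore contain $g$. The four candidates have the following payoffs.
\[
\begin{array}{c|cccc|l}
\text{network}&Y_1&Y_2&Y_3&Y_4&\text{deviation}\\ \hline
g&13&26&39&26&\text{$1$ and $4$ add $14$}\\
g+14&14&26&39&27&\text{$1$ and $2$ add $12$}\\
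g+12+14&17&29&37&25&\text{$4$ cuts $14$}\\
g+12&12&31&37&26&\text{$1$ cuts $12$}
\end{array}
\]
Hence no network is pairwise stable.
\end{example}

Section 2 fixes the notation and the axioms. Section 3 introduces the tilted Myerson values, characterizes them, and treats stability with transfers. Section 4 deals with monotonic games, and Section 5 concludes.

\section{Preliminaries}
Let $N=\{1,\dots,n\}$ with $n\ge3$. For a vector $x$ we write $x\ge0$ if all its coordinates are nonnegative, and $x\gg0$ if all are positive. For $x,x'\gg0$ we write $x\parallel x'$ if they are proportional. Our notation mostly follows \cite{KBKB}.

\begin{itemize}
\item \textit{Networks}\\
A link $l=ij$ is a set of two players, and a network is a set of links. The set of all networks is $\mathbb G^N$, the complete network is $g_N$, and the empty network is $g_0$. We identify a link with the network consisting of that link, and write $g+l$ and $g\setminus l$ for adding and removing it. The set of links of $i$ in $g$ is $g_i$, and $N(g)$ is the set of players who have a link in $g$.

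\item \textit{Connected and bipartite networks}\\
A network $h\ne g_0$ is connected if any two players of $N(h)$ are joined by a path in $h$. Let $\C$ be the set of connected networks, and let $\C_{ab}$ be the set of those containing the links $a$ and $b$. The components of a network are its maximal connected subnetworks. A network $h\in\C$ is bipartite if $N(h)$ splits into two \emph{sides} so that each link has one player on each side.

\item \textit{Network games}\\
A Network game is a function $v\colon\mathbb G^N\to\R$ with $v(g_0)=0$ that is component additive, i.e., $v(g)$ is the sum of the worths of the components of $g$. The space of these games is $\HN$. The unanimity game $u_h$ equals $1$ on networks containing $h$ and $0$ elsewhere. The games $u_h$, $h\in\C$, form a basis of $\HN$ (see \cite{NS}). Indeed, they are component additive, a game is determined by its values on $\C$, and the matrix $(u_h(h'))_{h,h'\in\C}$ is unitriangular. Thus
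\[
v=\sum_{h\in\C}\lambda_h(v)\,u_h ,
\]
where the Harsanyi dividends $\lambda_h(v)$ can be arbitrary real numbers.

\item \textit{Monotonic games}\\
A game $v$ is nondecreasing in the link $l$ if $v(g)\ge v(g\setminus l)$ for all $g$ containing $l$. It is strictly monotonic if $v(g)>v(g\setminus l)$ for all $g$ and all $l\in g$.

\item \textit{Allocation rules}\\
An allocation rule is a map $Y\colon\mathbb G^N\times\HN\to\R^N$ with $Y_i(g,v)=0$ for $i\notin N(g)$. The \emph{gain} from a link $l\in g$ is the two-dimensional vector
\[
\Delta^l(g,v)=\big(Y_i(g,v)-Y_i(g\setminus l,v)\big)_{i\in l}\in\R^l .
\]

\item \textit{Stability}\\
Fix $Y$ and $v$, and let $l\in g$. The move from $g$ to $g\setminus l$ is \emph{improving} if $\Delta^l(g,v)$ has a negative coordinate. The move from $g\setminus l$ to $g$ is improving if $\Delta^l(g,v)\ge0$ and $\Delta^l(g,v)\neq0$. A network is \emph{pairwise stable} if no improving move starts from it. A pairwise stable network $g$ is \emph{pairwise Nash stable} if also $Y_i(g,v)\ge Y_i(g\setminus L,v)$ for all $i$ and all $L\subseteq g_i$. An \emph{improving cycle} is a nonempty sequence of consecutive improving moves that returns to its starting point.
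\end{itemize}

We use the following axioms, each required for all $g\in\mathbb G^N$ and $v,v'\in\HN$.

\begin{axiom}(Efficiency) $\sum_{i\in N}Y_i(g,v)=v(g)$.\end{axiom}
\begin{axiom}(Additivity) $Y(g,v+v')=Y(g,v)+Y(g,v')$.\end{axiom}
\begin{axiom}(Superfluous Link Property) If $l\in g$ and $v(g')=v(g'\setminus l)$ for all $g'\subseteq g$, then $Y(g,v)=Y(g\setminus l,v)$.\end{axiom}
\begin{axiom}(Positivity) $Y_i(h,tu_h)>0$ for all $h\in\C$, $i\in N(h)$ and $t>0$.\end{axiom}
\begin{axiom}(Anonymity) $Y_{\pi(i)}(\pi g,\pi v)=Y_i(g,v)$ for every $i$ and every permutation $\pi$ of $N$, where $\pi g$ is the relabelled network and $(\pi v)(\pi g')=v(g')$ for all $g'$.\end{axiom}

A \emph{dividend rule} is an allocation rule satisfying Axioms 1--3. The name is justified by the next lemma, whose argument is the standard one used in \cite{NS,KBKB}.

\begin{lemma}\label{lem:div}
Let $Y$ be a dividend rule and put $\varphi(h,t)=Y(h,tu_h)$ for $h\in\C$ and $t\in\R$. Then $\varphi(h,t)$ is additive in $t$, vanishes outside $N(h)$, has coordinate sum $t$, and
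\begin{equation}\label{eq:div}
Y(g,v)=\sum_{h\in\C:\,h\subseteq g}\varphi(h,\lambda_h(v)).
\end{equation}
If $Y$ satisfies Positivity, then $\varphi(h,t)=t\,p(h)$, where the \emph{shares} $p_i(h)$, $i\in N(h)$, are positive and sum to $1$.
\end{lemma}
\begin{proof}
The three properties of $\varphi$ are immediate. In the game $tu_h$, if $h\subseteq g$, the links of $g\setminus h$ can be removed one at a time as superfluous links, so $Y(g,tu_h)=\varphi(h,t)$. If $h\not\subseteq g$, all links of $g$ can be removed in this way, so $Y(g,tu_h)=0$. Additivity gives Eq.~\eqref{eq:div}. Under Positivity, $\varphi_i(h,\cdot)$ is additive and increasing for $i\in N(h)$, and hence linear.
\end{proof}

Conversely, any system of positive shares defines a dividend rule satisfying Positivity. By Eq.~\eqref{eq:div}, for $i\in l\in g$,
\begin{equation}\label{eq:gain}
\Delta^l_i(g,v)=\sum_{h\in\C:\ l\in h\subseteq g}\varphi_i(h,\lambda_h(v)).
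\end{equation}

The \emph{weighted Myerson value} with weights $w\gg0$ has the shares $p_i(h)=w_i/\sum_{j\in N(h)}w_j$. Equal weights give the Myerson value. The \emph{weighted position value} has the shares
\begin{equation}\label{eq:pos}
p_i(h)=\frac1{|h|}\sum_{l\in h_i}w^i_l ,
\end{equation}
where $w^i_{ij}+w^j_{ij}=1$. In \cite{KBKB} one has $w^i_{ij}=w_i/(w_i+w_j)$. We allow any positive numbers $w^i_l$ with this sum. The position value is the case $w^i_l=1/2$.

\section{The tilted Myerson value}
\begin{definition}
Let $w\in\R^N$ with $w\gg0$. Let $\B$ be a family, possibly empty, of connected bipartite networks no two of which have a link in common. For each $h\in\B$ choose a side $A_h$ and a number $\theta_h>0$. The associated \emph{tilted Myerson value} is the dividend rule whose shares $p_i(h)$, $i\in N(h)$, are proportional to
\[
\begin{cases}
\theta_hw_i&\text{if $h\in\B$ and $i\in A_h$,}\\
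w_i&\text{otherwise.}
\end{cases}
\]
\end{definition}

For $\B=\emptyset$ this is a weighted Myerson value. If $\B$ consists of all single links, every pair may split the stand-alone worth of its link in any positive proportions. In all cases $|\B|\le\binom n2$. Since $g_N$ is not bipartite, $w$ is proportional to $p(g_N)$, so the rule determines the weights up to scale.

\subsection{Characterization}
We first show that these rules guarantee stability. We adapt the potential argument of \cite{Jackson,JWatts} so that it tracks the less willing player of each link.

\begin{lemma}\label{lem:suff}
Under a tilted Myerson value, every $v\in\HN$ has a pairwise Nash stable network and has no improving cycle.
\end{lemma}
\begin{proof}
Put $q_i(h)=p_i(h)/w_i$ and
\[
P(g)=\sum_{h\in\C:\,h\subseteq g}\ \min_{k\in N(h)}q_k(h)\lambda_h(v).
\]
Let $i\in l\in g$. By Eq.~\eqref{eq:gain}, $\Delta_i^l(g,v)/w_i$ is the sum of $q_i(h)\lambda_h(v)$ over the connected $h$ with $l\in h\subseteq g$. If $h\notin\B$, then $q(h)$ is constant on $N(h)$. At most one term has $h\in\B$, and for that term the two players of $l$ realize all the values of $q(h)$ on $N(h)$. Hence
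\begin{equation}\label{eq:P}
\min_{i\in l}\frac{\Delta^l_i(g,v)}{w_i}=P(g)-P(g\setminus l).
\end{equation}
So an improving deletion strictly raises $P$, and an improving addition does not lower it. A cycle must contain a deletion, so there is no improving cycle.

Among the maximizers of $P$, let $g$ have the most links. By Eq.~\eqref{eq:P} it is pairwise stable. If $L\subseteq g_i$, then $i\in N(h)$ for every $h$ that meets $L$. Therefore
\[
\frac{Y_i(g,v)-Y_i(g\setminus L,v)}{w_i}=\sum_{h\in\C:\ h\subseteq g,\ h\cap L\ne\emptyset}q_i(h)\lambda_h(v)\ \ge\ P(g)-P(g\setminus L)\ \ge\ 0. \qedhere
\]
\end{proof}

The next lemma turns a conflict over two links into a game without a stable network. We will use it again in Section 4.

\begin{lemma}\label{lem:cycle}
Let $Y$ be a dividend rule with $\varphi_i(l,1)>0$ for every link $l$ and every $i\in l$. Let $a\ne b$ be links and let $v_1,v_2\in\HN$. Assume that $\lambda_h(v_1)=0$ unless $b\in h$ and $a\notin h$, and that $\lambda_h(v_2)=0$ unless $h\in\C_{ab}$. Put
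\[
y=\Delta^b(g_N,v_1),\qquad z^a=\Delta^a(g_N,v_2),\qquad z^b=\Delta^b(g_N,v_2).
\]
Suppose that
\begin{equation}\label{eq:conflict}
\text{$y$ and $z^a$ each have a negative coordinate, and }\ y+z^b\gg0 .
\end{equation}
Then some $v\in\HN$ has no pairwise stable network. If $v_1$ and $v_2$ are nondecreasing in $a$ and in $b$, then $v$ can be chosen strictly monotonic.
\end{lemma}
\begin{proof}
Write $e^l=(\varphi_i(l,1))_{i\in l}\gg0$. For positive rational numbers $\varepsilon$ and $M$ let
\[
v=v_1+v_2+\varepsilon(u_a+u_b)+M\sum_{l\ne a,b}u_l .
\]
Additive functions are homogeneous over the rationals, so Eq.~\eqref{eq:gain} gives
\begin{align*}
\Delta^a(g_N\setminus b,v)&=\varepsilon e^a, & \Delta^b(g_N,v)&=y+z^b+\varepsilon e^b,\\
\Delta^a(g_N,v)&=z^a+\varepsilon e^a, & \Delta^b(g_N\setminus a,v)&=y+\varepsilon e^b .
\end{align*}
The vectors in the first row are positive. Fix $\varepsilon$ so small that both vectors in the second row have a negative coordinate. Then, for every $M$,
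\[
g_N\setminus\{a,b\}\ \to\ g_N\setminus b\ \to\ g_N\ \to\ g_N\setminus a\ \to\ g_N\setminus\{a,b\}
\]
is an improving cycle. Every other network lacks a link $l\ne a,b$. The gain from adding $l$ is $Me^l$ plus a vector independent of $M$, so it is positive for large $M$. Thus, for large $M$, no network is pairwise stable.

Under the additional hypothesis, $a$ and $b$ always add at least $\varepsilon$ to $v$. For large $M$, every other link adds a positive amount as well.
\end{proof}

In Lemmas \ref{lem:pair}--\ref{lem:three} we assume that \emph{$Y$ is a dividend rule satisfying Positivity under which every $v\in\HN$ has a pairwise stable network}. For $l\in h\in\C$ write $p^l(h)=(p_i(h))_{i\in l}$. For distinct links $a,b$ let
\[
Z_{ab}=\operatorname{span}\{(p^a(h),p^b(h)):h\in\C_{ab}\}\subseteq\R^a\times\R^b .
\]
This space contains a positive vector, because $g_N\in\C_{ab}$. We call $a$ and $b$ \emph{coupled} if $\dim Z_{ab}\ge2$. If they are not coupled, the vectors $p^a(h)$, $h\in\C_{ab}$, are all proportional.

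\begin{lemma}\label{lem:pair}
Let $a$ and $b$ be coupled.
\begin{enumerate}[(i)]
\item If $h\in\C$ contains $b$ but not $a$, then $p^b(h)\parallel p^b(b)$. The same holds with $a$ and $b$ exchanged.
\item There are a bijection $\sigma\colon a\to b$ and numbers $\kappa_i>0$ such that $p_{\sigma(i)}(h)=\kappa_i\,p_i(h)$ for all $i\in a$ and $h\in\C_{ab}$.
\item The vectors $p^a(h)$, $h\in\C_{ab}$, are not all proportional. For $h,h'\in\C_{ab}$, we have $p^a(h)\parallel p^a(h')$ if and only if $p^b(h)\parallel p^b(h')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W=\operatorname{span}\{p^b(h):h\in\C,\ b\in h,\ a\notin h\}$. Since dividends are arbitrary, every $y\in W$ and every $z=(z^a,z^b)\in Z_{ab}$ arise from games $v_1,v_2$ as in Lemma \ref{lem:cycle}. So no such $y$ and $z$ satisfy \eqref{eq:conflict}.

(i) None of the four coordinate functionals vanishes on $Z_{ab}$. If each coordinate of $z^a$ were proportional on $Z_{ab}$ to each coordinate of $z^b$, all four would be proportional and $\dim Z_{ab}$ would be $1$. Hence $z^a_i$ and $z^b_k$ are linearly independent for some $i\in a$ and $k\in b$. Choose $z\in Z_{ab}$ with $z^a_i<0<z^b_k$. If $W=\R^b$, we obtain \eqref{eq:conflict} by taking $y_k=-z^b_k/2$ and the other coordinate of $y$ large. So $\dim W=1$, as claimed.

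(ii) Taking $y=-\delta p^b(b)$ with small $\delta>0$ shows that, on $Z_{ab}$, $z^b\gg0$ implies $z^a\ge0$. Adding a small positive vector of $Z_{ab}$ and passing to the limit, we see that $z^b\ge0$ implies $z^a\ge0$. By symmetry,
\[
z^a\ge0\iff z^b\ge0\qquad\text{for all }z\in Z_{ab}.
\]
Applying this to $z$ and $-z$ shows that $z^a=0$ if and only if $z^b=0$. Both projections of $Z_{ab}$ are thus injective. As $\dim Z_{ab}\ge2$, the space $Z_{ab}$ is the graph of an invertible linear map $T\colon\R^a\to\R^b$, and $T$ maps the nonnegative quadrant onto the nonnegative quadrant. It therefore maps the two extreme rays of the first quadrant onto those of the second, which is (ii).

(iii) The vectors $p^a(h)$, $h\in\C_{ab}$, span $\R^a$, and $p^b(h)=Tp^a(h)$ with $T$ invertible.
\end{proof}

For a link $a$, let $h_a$ be the network consisting of $a$ and all links coupled with $a$. We now show that the two players of $a$ share in the same ratio in every connected network containing $a$, with $h_a$ as the only possible exception.

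\begin{lemma}\label{lem:one}
The vectors $p^a(h)$ with $a\in h\in\C$ and $h\ne h_a$ are all proportional. If $|h_a|\ge2$, then $h_a$ is connected and $p^a(h_a)$ is not proportional to them.
\end{lemma}
\begin{proof}
Suppose $|h_a|=1$. Each $h$ in question contains a second link, which is not coupled with $a$. So $p^a(h)\parallel p^a(g_N)$.

Now suppose that some $b$ is coupled with $a$. Call $h\in\C$ \emph{exceptional} if $a\in h$ and $p^a(h)$ is not proportional to $p^a(a)$. By Lemma \ref{lem:pair}(iii) an exceptional network exists. By Lemma \ref{lem:pair}(i) every exceptional network contains $h_a$. Let $c$ be a link outside $h_a$. The network $g_N\setminus b$ is connected, contains $a$ and $c$, and is not exceptional. As $a$ and $c$ are not coupled, no member of $\C_{ac}$ is exceptional. Hence $h_a$ is the unique exceptional network.
\end{proof}

The case of three players needs an extra argument, based on a longer cycle.

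\begin{lemma}\label{lem:three}
If $n=3$, at most one pair of links is coupled.
\end{lemma}
\begin{proof}
Let $a=12$, $b=13$, $c=23$, and write $ab$ for $\{a,b\}$ and so on. Put $w=p(g_N)$ and $q_i(h)=p_i(h)/w_i$.

Suppose $a$ and $b$ are coupled. Lemma \ref{lem:pair}(ii), applied to $g_N$ and to $ab$, shows that $(q_1(ab),q_3(ab))$ is a rearrangement of $(q_1(ab),q_2(ab))$. So $q(ab)$ is proportional to $(\theta_1,1,1)$ for some $\theta_1>0$. Since $\C_{ab}=\{ab,g_N\}$, Lemma \ref{lem:pair}(iii) gives $\theta_1\ne1$. In the same way, any coupled pair with common player $i$ gives a ratio $\theta_i\neq1$ between player $i$ and the other two.

Assume that two pairs are coupled, say $a,b$ and $b,c$. By Lemma \ref{lem:pair}(i), $p^b(ab)\parallel p^b(b)\parallel p^b(bc)$, so $\theta_1\theta_3=1$. If $a,c$ were coupled too, we would also have $\theta_1\theta_2=\theta_2\theta_3=1$, forcing $\theta_1=1$. So they are not coupled, and $q(ac)$ is constant. By Lemma \ref{lem:pair}(i), $p^a(a)\parallel p^a(ac)$ and $p^c(c)\parallel p^c(ac)$. With $\theta=\theta_1$, the vectors $q(h)$ are therefore positive multiples of the following vectors $\bar q(h)$:
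\[
\begin{array}{c|ccccccc}
h&a&b&c&ab&bc&ac&abc\\ \hline
\bar q(h)&(1,1,0)&(\theta,0,1)&(0,1,1)&(\theta,1,1)&(\theta,\theta,1)&(1,1,1)&(1,1,1)
\end{array}
\]
For any real numbers $\mu_h$ there is a game with $\lambda_h(v)q(h)=\mu_h\bar q(h)$ for all $h$. Put $f(t)=\min\{t,\theta t\}$ and $G^l(g)=\min_{i\in l}\Delta^l_i(g,v)/w_i$. Let $[h]$ equal $1$ if $h\subseteq g$ and $0$ otherwise. By Eq.~\eqref{eq:gain},
\begin{align*}
G^a(g)&=\mu_a+[c]\mu_{ac}+[b]f(\mu_{ab})+[bc]\mu_{abc},\\
G^c(g)&=\mu_c+[a]\mu_{ac}+[b]f(\mu_{bc})+[ab]\mu_{abc},\\
G^b(g)&=f\big(\mu_b+[a]\mu_{ab}+[c]\mu_{bc}\big)+[ac]\mu_{abc}.
\end{align*}
Let $\varepsilon=|\theta-1|/8>0$, so that $f(1)+f(-1)=-8\varepsilon$. Choose $\mu_b<0$ with $f(\mu_b)=-\varepsilon$, and
\[
\mu_a=-f(1)-\varepsilon,\quad \mu_c=\varepsilon,\quad \mu_{ab}=1,\quad \mu_{bc}=-1,\quad \mu_{ac}=f(1)+2\varepsilon,\quad \mu_{abc}=4\varepsilon .
\]
Then
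\[
G^c(c)=G^a(ac)=\varepsilon,\qquad G^b(abc)=3\varepsilon,\qquad G^c(abc)=G^a(ab)=G^b(b)=-\varepsilon .
\]
So $g_0\to c\to ac\to abc\to ab\to b\to g_0$ is an improving cycle. The two remaining networks are unstable too, since $G^a(a)=\mu_a<0$ and $G^b(bc)=f(\mu_b-1)<0$. This contradicts the assumption on $Y$.
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
Let $n\ge3$, and let $Y$ satisfy Efficiency, Additivity, the Superfluous Link Property and Positivity. The following are equivalent.
\begin{enumerate}[(a)]
\item Every $v\in\HN$ has a pairwise stable network.
\item Every $v\in\HN$ has a pairwise Nash stable network.
\item No $v\in\HN$ has an improving cycle.
\item $Y$ is a tilted Myerson value.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:suff}, (d) implies (b) and (c). Clearly (b) implies (a), and (c) implies (a) because $\mathbb G^N$ is finite. Assume (a) and put $\B=\{h_a:a\in g_N\}$.

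\medskip\noindent\textbf{Step 1: the members of $\B$ are link-disjoint.}
It suffices to show that $h_a=h_b$ whenever $a$ and $b$ are coupled. For $n=3$ this follows from Lemma \ref{lem:three}. Let $n\ge4$ and suppose $h_a\ne h_b$. Both networks lie in $\C_{ab}$ by Lemma \ref{lem:one}. The set $\C_{ab}$ contains $g_N\setminus c$ for each of the at least four links $c\neq a,b$, so it has a member $h\ne h_a,h_b$. By Lemma \ref{lem:one}, $p^a(h)\parallel p^a(h_b)$, while $p^b(h)$ and $p^b(h_b)$ are not proportional. This contradicts Lemma \ref{lem:pair}(iii).

\medskip\noindent\textbf{Step 2: the weights.}
Every triangle is contained in a connected network outside $\B$. For $n=3$ we have $g_N\notin\B$ by Lemma \ref{lem:three}. For $n\ge4$ the triangle and $g_N$ cannot both belong to $\B$, by Step 1.

For $i\ne j$, put $\rho_{ij}=p_i(h)/p_j(h)$, where $h\in\C\setminus\B$ contains the link $ij$. By Lemma \ref{lem:one}, this does not depend on $h$. Choosing $h$ to contain the triangle on $i,j,k$ gives $\rho_{ij}\rho_{jk}=\rho_{ik}$. With $w_1=1$ and $w_i=\rho_{i1}$ for $i\neq1$, we get $\rho_{ij}=w_i/w_j$. Put $q_i(h)=p_i(h)/w_i$. If $h\in\C\setminus\B$, then $q_i(h)=q_j(h)$ for every $ij\in h$, so $q(h)$ is constant on $N(h)$. Thus these dividends are shared in proportion to $w$.

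\medskip\noindent\textbf{Step 3: the members of $\B$.}
A single link is bipartite, and any positive shares on it have the required form. Let $h\in\B$ have at least two links. By Lemma \ref{lem:one} and Step 1, $h$ is connected and $q_i(h)\ne q_j(h)$ for every $ij\in h$.

Any two links $a,b\in h$ are coupled, because $h=h_a$. Hence $\C_{ab}$ has a member $h'\ne h$, and $h'\notin\B$ by Step 1. Lemma \ref{lem:pair}(ii), applied to $h'$, gives $\kappa_i=w_{\sigma(i)}/w_i$. Applied to $h$, it then gives $q_{\sigma(i)}(h)=q_i(h)$ for $i\in a$. So $q(h)$ takes the same two distinct values on every link of $h$. Its two level sets in $N(h)$ are therefore the sides of a bipartition of $h$, and $p(h)$ has the required form, with $\theta_h$ the ratio of the two values. This proves (d).
\end{proof}

\begin{remark}
Suppose $\theta_h\ne1$ for some $h\in\B$, and let $l\in h$. Then $p^l(h)$ and $p^l(g_N)$ span $\R^l$, so in some games one player of $l$ strictly gains from the link while the other strictly loses. In such a game there is no ordinal network potential \cite{CG}, that is, no function whose increments have the sign of both players' gains. Thus, in contrast with \cite{GMW,Pycia}, guaranteed stability leaves room for disagreement between partners. Theorem \ref{thm:main} says exactly how much.
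\end{remark}

\begin{remark}
Positivity cannot simply be dropped. If the dividend $t$ of each single link is split as $(2t,-t)$, then $g_0$ is pairwise stable in every game, however the other dividends are shared.
\end{remark}

\subsection{Stability with transfers}
Let $S^l(g,v)$ be the sum of the two coordinates of $\Delta^l(g,v)$. A network $g$ is \emph{pairwise stable with transfers} \cite{BJ} if $S^l(g,v)\ge0$ for all $l\in g$ and $S^l(g+l,v)\le0$ for all $l\notin g$. Each link now acts as a single decision maker, so the problem is simpler and closer to that of \cite{CRV}.

\begin{theorem}\label{thm:transfers}
Let $n\ge3$, let $Y$ be a dividend rule satisfying Positivity, and put $w=p(g_N)$. Every $v\in\HN$ has a network that is pairwise stable with transfers if and only if there are numbers $\alpha_h$ with
\begin{equation}\label{eq:tr}
p_i(h)+p_j(h)=\alpha_h(w_i+w_j)\qquad\text{for all }ij\in h\in\C .
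\end{equation}
In that case the dividend of every non-bipartite $h\in\C$ is shared in proportion to $w$.
\end{theorem}
\begin{proof}
Assume Eq.~\eqref{eq:tr} and put $Q(g)=\sum_{h\in\C:\,h\subseteq g}\alpha_h\lambda_h(v)$. Then $S^{ij}(g,v)=(w_i+w_j)\big(Q(g)-Q(g\setminus ij)\big)$, so any maximizer of $Q$ is stable with transfers.

Suppose Eq.~\eqref{eq:tr} fails for $h$. Then $h\neq g_N$, and the ratio $(p_i(h)+p_j(h))/(w_i+w_j)$ differs between two links $a,b\in h$. So some linear combination $v'$ of $u_h$ and $u_{g_N}$ has $S^a(g_N,v')=-2$ and $S^b(g_N,v')=2$. For $v=v'+u_a-u_b+M\sum_{l\ne a,b}u_l$ we get
\[
S^a(g_N\setminus b,v)=S^b(g_N,v)=1,\qquad S^a(g_N,v)=S^b(g_N\setminus a,v)=-1 .
\]
Thus none of the four networks containing $g_N\setminus\{a,b\}$ is stable with transfers. For large $M$, every other network lacks a link with positive joint gain.

Finally, under Eq.~\eqref{eq:tr} the numbers $p_i(h)-\alpha_hw_i$ are opposite at the two ends of each link of $h$. If $h$ is connected and has an odd cycle, they all vanish.
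\end{proof}

\section{Monotonic Network games}
The games used to prove Theorem \ref{thm:main} may contain links that destroy worth. We now show that the stability requirement remains strong when it is imposed only on strictly monotonic games. In such a game $g_N$ is the unique network of maximal worth.

Both constructions below use the same building block. Let $g\in\C$, let $c$ be a link on a cycle of $g$, and put $h=g\setminus c$. Then $h\in\C$ and $N(h)=N(g)$. The game $u_h-u_g$ is the indicator of the networks that contain $h$ but not $c$. It is therefore \emph{nondecreasing in every link other than $c$}.

\subsection{The Myerson value}
In this subsection we do not assume Positivity. Note that an anonymous dividend rule shares equally the dividend of the complete network on any set of players. In particular, it does so for single links and for $g_N$, and Lemma \ref{lem:cycle} applies to it.

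\begin{lemma}\label{lem:defect}
Let $n\ge4$ and let $Y$ be an anonymous dividend rule other than the Myerson value. Then there are $g\in\C$ with $g\ne g_N$, a link $c$ on a cycle of $g$, and $t>0$ such that $\varphi(g\setminus c,t)\ne\varphi(g,t)$.
\end{lemma}
\begin{proof}
Suppose not, and fix $t>0$. Then adding a link between two players of $N(h)$ leaves $\varphi(h,t)$ unchanged, provided the result is not $g_N$.

If $N(h)\ne N$, we can add links until the network is complete on $N(h)$, so $\varphi(h,t)$ is the equal split. If $N(h)=N$ and $c\notin h$, we get $\varphi(h,t)=\varphi(g_N\setminus c,t)$. As $n\ge4$, the network $g_N\setminus\{c,c'\}$ connects all players for any two links $c,c'$. Hence $\varphi(g_N\setminus c,t)$ does not depend on $c$. By Anonymity this vector is invariant under all permutations, so it is the equal split. The same is true of $\varphi(g_N,t)$.

By additivity in $t$, all dividends are shared equally for every real $t$. So $Y$ is the Myerson value, a contradiction.
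\end{proof}

The next lemma lets us place two copies of the block in conflict with each other.

\begin{lemma}\label{lem:place}
Let $n\ge4$, let $g\in\C$ with $g\ne g_N$, let $c$ lie on a cycle of $g$, and let $b=ij$ be a link of $h=g\setminus c$. Then there are a link $a\notin g$ and a permutation $\pi$ of $N$ with
\[
a,b\in\pi h,\qquad \pi(j)=i,\qquad \pi(i)\in a .
\]
\end{lemma}
\begin{proof}
In each case we specify $\pi$ on a few players and extend it arbitrarily.

\noindent\textbf{Case 1:} $ir\in h$ for some $r\ne j$, and $js\notin g$ for some $s\ne j$. Take $a=js$ and $\pi\colon(i,j,r)\mapsto(j,i,s)$.

\noindent\textbf{Case 2:} $jr\in h$ for some $r\ne i$, and $is\notin g$ for some $s\ne i$. Take $a=is$ and $\pi\colon(i,j,r)\mapsto(s,i,j)$.

\noindent\textbf{Case 3:} Neither case applies. Since $h$ is connected and has at least two links, one of $i,j$ has a second neighbour in $h$. The other must then be linked in $g$ to all players. She thus has at least $n-2\ge2$ neighbours in $h$, so the first is also linked in $g$ to all players. Choose a link $a=rs\notin g$. It is disjoint from $b$, and $ir,js,is,jr\in g$. Exchanging the names $r$ and $s$ if necessary, we may assume $c\notin\{ir,js\}$, so that $ir,js\in h$. Take $\pi\colon(i,r,j,s)\mapsto(r,s,i,j)$.
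\end{proof}

\begin{theorem}\label{thm:myerson}
Let $n\ge4$. The Myerson value is the unique allocation rule on $\mathbb G^N\times\HN$ that satisfies Efficiency, Additivity, the Superfluous Link Property and Anonymity, and under which every strictly monotonic $v\in\HN$ has a pairwise stable network.
\end{theorem}
\begin{proof}
The Myerson value satisfies the four axioms, and it guarantees a pairwise stable network by \cite{Jackson} or Lemma \ref{lem:suff}.

Let $Y$ be any other anonymous dividend rule. Take $g,c,t$ from Lemma \ref{lem:defect}, and put $h=g\setminus c$ and $d=\varphi(h,t)-\varphi(g,t)$. The vector $d$ is nonzero, vanishes outside $N(h)$, and has coordinate sum $0$. As $h$ is connected, it has a link $b=ij$ with $d_i<0\le d_j$. Take $a$ and $\pi$ from Lemma \ref{lem:place}. Put $\beta=-d_i/2>0$. For a positive integer $R$, put $\gamma=(2R-\frac12)\beta>0$ and
\[
v_1=Rt\,(u_h-u_g)+2\gamma\,u_b,\qquad v_2=t\,(u_{\pi h}-u_{\pi g})+n\beta\,u_{g_N}.
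\]
The networks $h$, $g$ and $b$ contain $b$ but not $a$. The networks $\pi h$, $\pi g$ and $g_N$ contain both links. Moreover $c\notin\{a,b\}$, because $a\notin g$ and $b\in h$. Also $\pi c\notin\{a,b\}$, because $a,b\in\pi h$. So both games are nondecreasing in $a$ and in $b$.

We compute the vectors of Lemma \ref{lem:cycle}. By Eq.~\eqref{eq:gain} and Anonymity, the coordinate of a player $k$ in $z^a$ or in $z^b$ is $d_{\pi^{-1}(k)}+\beta$. Hence
\[
z^a_{\pi(i)}=d_i+\beta=-\beta<0,\qquad z^b_i=d_j+\beta\ge\beta .
\]
Also
\[
y_i=Rd_i+\gamma=-\beta/2<0,\qquad y_j=Rd_j+\gamma\ge\gamma .
\]
Thus $y_i+z^b_i>0$. As $z^b_j$ does not depend on $R$, we have $y_j+z^b_j>0$ for large $R$. Condition \eqref{eq:conflict} holds, and Lemma \ref{lem:cycle} gives a strictly monotonic game without a pairwise stable network.
\end{proof}

\begin{remark}
The five requirements are independent. Twice the Myerson value violates only Efficiency. The weighted Myerson value with the game-dependent weights $w_i=1+\sum_{j\ne i}|v(ij)|$ violates only Additivity. The component-wise egalitarian rule, which guarantees a pairwise stable network by \cite{Jackson}, violates only the Superfluous Link Property. A weighted Myerson value with fixed unequal weights violates only Anonymity. The position value violates only the stability requirement.
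\end{remark}

\begin{remark}
The bound $n\ge4$ is sharp. Let $n=3$, let $v$ be strictly monotonic, and use the position value. In a network with at most two links, a player who cuts her only link loses half of the Shapley payoff of that link, which is positive. The centre of a two-link path receives half of the total worth both before and after cutting a link, so she loses too. Hence either $g_N$ is pairwise stable, or some player wants to cut a link $c$ from $g_N$, and then $g_N\setminus c$ is pairwise stable.
\end{remark}

\subsection{The weighted position value}
Weighted position values are in general not anonymous, so Theorem \ref{thm:myerson} does not cover them. We show that no choice of positive weights removes the instability of Example 1.

\begin{theorem}\label{thm:position}
Let $Y$ be a weighted position value with $w^i_l>0$ for every link $l$ and every $i\in l$.
\begin{enumerate}[(a)]
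\item If $n\ge3$, some $v\in\HN$ has no pairwise stable network.
\item If $n\ge4$, some strictly monotonic $v\in\HN$ has no pairwise stable network.
\item If $n\ge4$, some $v\in\HN$ has no network that is pairwise stable with transfers.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). Take two disjoint links and name their players so that $w^1_{13}\ge\frac12$ and $w^4_{24}\ge\frac12$. Let $a=14$ and $b=12$, and put
\[
v_1=6R\,\big(u_{\{12,23\}}-u_{\{12,23,13\}}\big)+\gamma u_b,\qquad v_2=6\,\big(u_{\{12,14\}}-u_{\{12,14,24\}}\big).
\]
For $R,\gamma>0$, these games have the form required in Lemma \ref{lem:cycle} and are nondecreasing in $a$ and in $b$. By Eq.~\eqref{eq:pos},
\begin{align*}
z^a_4&=w^4_{14}-2w^4_{24}<0, & z^b_1&=w^1_{12}+w^1_{14}>0,\\
y_1&=R\,(w^1_{12}-2w^1_{13})+\gamma w^1_{12}, & y_2&=R\,(w^2_{12}+w^2_{23})+\gamma w^2_{12}.
\end{align*}
Since $w^1_{12}<1\le 2w^1_{13}$, for each large $R$ there is $\gamma>0$ with $y_1=-z^b_1/2$. Then $y_1<0<y_1+z^b_1$, and $y_2+z^b_2>0$ once $R$ is large enough. Lemma \ref{lem:cycle} gives (b).

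For (a) only the case $n=3$ remains. Any two of the three two-link paths share a link, and the triangle is not bipartite. So under a tilted Myerson value some path has the same shares as the triangle. By Eq.~\eqref{eq:pos}, however, the share of the centre of each path is $3/2$ times her share in the triangle. Hence $Y$ is not a tilted Myerson value, and Theorem \ref{thm:main} applies.

For (c), let $g=\{12,13,23\}$. The networks $g+14$, $g+24$ and $g+14+24$ are connected and non-bipartite, and have the same players. If stability with transfers were guaranteed, Theorem \ref{thm:transfers} would give player $4$ the same share in all three:
\[
\frac{w^4_{14}}4=\frac{w^4_{24}}4=\frac{w^4_{14}+w^4_{24}}5 .
\]
This is impossible for positive weights.
\end{proof}

\begin{remark}
The failure in (b) is robust. Each network is ruled out by strict inequalities that are linear in $v$. So the strictly monotonic games without a pairwise stable network contain a nonempty open subset of $\HN$.
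\end{remark}

\section{Conclusions}
Efficiency, Additivity and the Superfluous Link Property allow a different division for the dividend of each connected network. We have shown that almost all of this freedom disappears when the shares are positive and a pairwise stable network must always exist. What remains is one weight for each player and a tilt on some link-disjoint bipartite networks. Among anonymous dividend rules for four or more players only the Myerson value remains, even if stability is required only in strictly monotonic games. Unequal player weights are thus compatible with guaranteed stability, but dividing dividends link by link, as the weighted position values with positive weights do, is not.

We have not classified the non-anonymous rules that allow zero shares, nor the non-anonymous rules that guarantee stability only in monotonic games. Both questions remain open.

\end{document}
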